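# On the local recovery of a distribution from its M-quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Euclidean norm in odd dimension, a poly-Laplacian of Koltchinskii's K-function returns the underlying distribution. We determine when such a local recovery is possible for a loss $h^q$, where $h$ is an arbitrary norm on $\mathbb R^d$ and $q\ge1$. Exactly one of two things happens. Either a differential operator of order $d+q$ recovers every distribution from its K-function, or the K-function on a ball, however large, cannot even decide whether that ball has probability zero. The first case requires $d+q$ to be an even integer. For $q=1$ and $d$ even, no norm admits a differential equation, linear or not, for the density in terms of the K-function. We find all smooth losses in the first case, and the form of the operator for all polyhedral norms in it. For $d\ge 2$, the loss $\|x\|_p^q$ is in the first case exactly when $p=2$ with $d,q$ odd, or $p$ is an odd integer with $q=pd$, or $p=\infty$ with $(d,q)=(3,1)$ or $(2,2)$. For $q=1$, the same dichotomy decides whether the central quantiles determine the probability of being declared an outlier.

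## 1. Introduction

A common way to detect outliers is to flag the observations that fall outside a central quantile region. On the real line this rule is easy to interpret, because the cumulative distribution function on an interval determines the distribution on that interval. Whether a multivariate quantile has the same local property depends on how it is defined.

The geometric quantiles of Chaudhuri [5] and the M-quantiles of Koltchinskii [14] come from the convex function
$$f_\mu(s)=\int\big(L(s-x)-L(x)\big)\,\mu(dx), \tag{1}$$
where the loss $L$ is usually the Euclidean norm. Following [4], we call $f_\mu$ the *K-function* and its subdifferential the *K-transform*. Other losses are also in use. Chakraborty [3] works with $\ell_p$ norms, and more general losses appear in [2, 16].

Chakroborty, Iyer and Trindade [4] consider the Euclidean norm, odd $d\geq 3$, and measures with a bounded density. Their main result is that $\Delta^{(d+1)/2}f_\mu$ is almost everywhere a constant multiple of the density. They also assert, without proof, that no differential equation links the two when $d$ is even. The strongest result we know for the Euclidean norm is due to Konen [15]. He recovers an arbitrary probability measure, in every dimension, by applying $(-\Delta)^{(d-1)/2}$ to the divergence of the K-transform. He also shows that this recovery is local for odd $d$ and nonlocal for even $d$. More recently, the spatial depth alone has been shown to characterize the measure [20].

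For other norms, Gorin and Koldobskii [10] and Koldobskii [13] studied whether the potential (1), known on the whole space, determines $\mu$. The local question is different, and it is the relevant one when only central quantiles are available.

We answer the local question for every loss $L=h^q$, where $h$ is a norm and $q\ge1$. These are all the convex, even, positively homogeneous losses that vanish only at the origin. No smoothness is assumed. The contributions are as follows.

- We identify the information about $\mu$ on a ball that the K-function on that ball carries (Theorem 3.2). This yields the dichotomy stated in the abstract (Theorem 3.3). The identity of [4], and its extension to all measures in [15], are the Euclidean instance of its first alternative.
- We prove the assertion of [4] about even dimensions, for every norm and for nonlinear equations as well (Corollary 3.4).
- We classify the smooth losses and the powers of $\ell_p$ norms that admit local recovery. For polyhedral norms we show that only one operator can occur, up to a linear change of coordinates (Theorem 3.5).
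- For $q=1$ we draw the consequence for outlier detection. Either the central quantile contours determine the distribution inside them, or the central quantiles fail to determine even its total mass there (Theorem 4.1).

Section 2 gives the definitions and a lemma on potentials. Section 3 contains the main results, and Section 4 applies them to quantile regions. All proofs are in the appendix.

Our construction of distributions that cannot be told apart is related in spirit to the interior problem of tomography [18] and to the local approximation theorem for the fractional Laplacian in [6]. Those results concern particular kernels with explicit Fourier transforms. Here the Fourier transform of $L$ may change sign, vanish on open sets, or fail to be a function, so we build the examples directly in space.

## 2. The K-transform: Definition and a Lemma on Potentials

Throughout, $d\ge2$, $h$ is a norm on $\mathbb R^d$, $q\ge1$ is real, and
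$$L=h^q,\qquad m=d+q .$$
All probability measures are assumed to have a finite moment of order $q-1$, so that (1) is defined. This is no restriction when $q=1$.

We write $|x|$ for the Euclidean norm, $B_R=\{|x|<R\}$, and $S$ for the unit sphere with its surface measure. A *form* is a real homogeneous polynomial, and $\mathcal P_k$ is the space of forms of degree $k$. Derivatives are taken in the sense of distributions, and $\delta$ is the unit mass at the origin.

For $0<R<R'$, define the space of real functions
$$\mathcal N(R,R')=\Big\{\sigma\in C_c^\infty(B_{R'}):\ \int\sigma=0,\quad L*\sigma=0\text{ on }B_R\Big\}.$$
Adding $\sigma\,dx$ to a measure changes its K-function by $L*\sigma-(L*\sigma)(0)$. Thus a perturbation in $\mathcal N(R,R')$ preserves both the total mass and the K-function on $B_R$.

We construct such perturbations from the following lemma.

**Lemma 2.1.** *Let $\beta>0$ be such that $j=\beta+m/2$ is an integer. There are forms $p_i\in\mathcal P_{2i}$ such that*
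$$\int L(s-x)\,(\lambda-|x|^2)_+^\beta\,dx=\sum_{i=0}^{j}\lambda^{j-i}p_i(s)\qquad\text{whenever }|s|^2<\lambda .$$

Identities of this kind are classical for Newtonian potentials of ellipsoids. They are known for fractional Laplacians [1, 7] and for anisotropic Riesz kernels [8, 17]. Our proof uses the reduction to chords found in [1], which needs no regularity of $L$.

## 3. The K-transform and the Local Structure of the Distribution

Consider the pairs of real polynomials $(P,Q)$ for which
$$P(\partial)L=Q(\partial)\delta\quad\text{on }\mathbb R^d. \tag{2}$$
Let $\mathcal I(L)$ be the set of all $Q$ that occur in such a pair. It is an ideal of $\mathbb R[\xi_1,\dots,\xi_d]$. The first lemma shows that each element of this ideal gives a local equation for $\mu$.

**Lemma 3.1.** *The ideal $\mathcal I(L)$ is homogeneous, and it is zero unless $m$ is an even integer. For each nonzero $Q\in\mathcal I(L)\cap\mathcal P_k$ there is exactly one $P$ satisfying (2). It belongs to $\mathcal P_{k+m}$, and*
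$$P(\partial)f_\mu=Q(\partial)\mu\qquad\text{for every }\mu. \tag{3}$$

The next theorem is the converse. Apart from the equations (3), the K-function on a ball puts no restriction on the shape of the difference of two densities there.

**Theorem 3.2.** *Let $0<R<R'$. The closure in $C^\infty(B_R)$ of $\{\sigma|_{B_R}:\sigma\in\mathcal N(R,R')\}$ is*
$$\{u\in C^\infty(B_R):\ Q(\partial)u=0\text{ for all }Q\in\mathcal I(L)\}. \tag{4}$$
*If $m$ is an even integer, every polynomial in (4) is exactly the restriction of an element of $\mathcal N(R,R')$.*

Taking $u=1$ leads to the main result.

**Theorem 3.3.** *For every norm $h$ and every $q\ge1$, exactly one of the following holds.*

**(A)** *There is a form $P$ of degree $d+q$ such that $P(\partial)f_\mu=\mu$ for every $\mu$. In particular, the K-transform on any open set determines $\mu$ on that set.*

**(B)** *For every $R>0$ there are probability measures $\mu,\nu$ with smooth compactly supported densities such that $f_\mu=f_\nu$ on $B_R$, $\mu(B_R)=0$, and the density of $\nu$ is bounded below on $B_R$ by a positive constant.*

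*Alternative (A) holds if and only if $1\in\mathcal I(L)$, and it forces $d+q$ to be an even integer.*

We call $L$ *local* if (A) holds. Alternative (B) excludes every method of recovery from a bounded set, including nonlinear and discontinuous ones. When $\mathcal I(L)$ is zero, more is true.

**Corollary 3.4.** *Suppose that $\mathcal I(L)=\{0\}$, as is the case for every norm when $q=1$ and $d$ is even. Let $\rho$ be a smooth, strictly positive density, let $s\in B_R$, and let $n\ge0$. Let $\tilde\rho$ range over the smooth positive densities that have the same K-function as $\rho$ on $B_R$. Then the vectors $(\partial^\alpha\tilde\rho(s))_{|\alpha|\le n}$ fill a neighborhood of $(\partial^\alpha\rho(s))_{|\alpha|\le n}$.*

So a relation between the K-function on a ball and finitely many derivatives of the density at a point, if valid for all smooth densities, stays valid when those derivatives are varied freely by small amounts. It therefore imposes no equation on the density.

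It remains to find the local losses.

**Theorem 3.5.**

(i) *Suppose that $h$ is $C^\infty$ away from the origin. Then $L$ is local if and only if $d$ and $q$ are odd integers and*
$$L(x)=\int_S\frac{|x\cdot\theta|^q}{F(\theta)}\,d\theta \tag{5}$$
*for a form $F$ of degree $d+q$ that is positive on $S$. Every such $F$ defines a smooth loss, distinct forms define distinct losses, and*
$$F(\partial)f_\mu=4(-1)^{(d-1)/2}(2\pi)^{d-1}q!\;\mu. \tag{6}$$

(ii) *For $1\le p\le\infty$, the loss $\|x\|_p^q$ is local if and only if one of the following holds:*

- *$p=2$, and $d$ and $q$ are odd integers;*
- *$p$ is an odd integer and $q=pd$;*
- *$p=\infty$ and $(d,q)\in\{(3,1),(2,2)\}$.*

(iii) *Suppose that $q=1$ and that $h$ is polyhedral and local. Then, in suitable linear coordinates, the operator in (A) is a multiple of*
$$D=\partial_1\cdots\partial_d\,(\partial_1+\dots+\partial_d).$$
*This case occurs in every odd dimension: the norm*
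$$r(x)=\max(0,x_1,\dots,x_d)-\min(0,x_1,\dots,x_d)$$
*satisfies $Df_\mu=2\mu$.*

Let $d=2N+1$ and $q=1$. The form $F=(2\pi^N/N!)\,|\xi|^{d+1}$ gives the Euclidean norm in (5), and (6) becomes
$$\Delta^{N+1}f_\mu=(-1)^N2^d\pi^NN!\;\mu .$$
This is the identity of [4, 15]. The constant printed in [4] has the opposite sign, and lacks a factor $(d-4)!!$ when $d\ge7$.

By (i), the smooth local norms form a family with $\binom{2d}{d-1}$ parameters. In $\mathbb R^3$ there are $15$ parameters, compared with $6$ for the linear images of the Euclidean norm. By (ii), exactly one non-Euclidean $\ell_p$ norm is local with $q=1$, namely the maximum norm on $\mathbb R^3$.

## 4. Central Regions and Outlier Detection

In this section $q=1$, and $h^*$ is the dual norm. A point $s$ is an *M-quantile of order $v$* if $v\in\partial f_\mu(s)$. Define the outlyingness function and the central regions by
$$O_\mu(s)=\min\{h^*(v):v\in\partial f_\mu(s)\},\qquad C_\mu(t)=\{s:O_\mu(s)\le t\}.$$
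The rule proposed in [3] and examined in [4] flags the points outside $C_\mu(\tau)$, for a level such as $\tau=0.9$.

**Theorem 4.1.** *Let $0<\tau<1$.*

(a) *Suppose that $h$ is local. If $C_\mu(t)=C_\nu(t)$ for all $t\in[0,\tau]$, then $\mu=\nu$ on the interior of $C_\mu(\tau)$.*

(b) *Suppose that $h$ is not local, and let $\mu$ have a continuous, strictly positive density. Then there is a measure $\nu$ with the same M-quantiles as $\mu$ for all orders with $h^*(v)\le\tau$, whose density exceeds that of $\mu$ at every point of $C_\mu(\tau)=C_\nu(\tau)$. In particular, the probability of being flagged is different under $\mu$ and $\nu$.*

Part (a) uses the regions only as sets, without the orders $v$ attached to their points. Its proof localizes the principle that a convex function is determined by the size of its smallest subgradients [19]. Part (b) applies, for example, to the Gaussian distribution in the plane, whichever norm is used.

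For the Euclidean norm in even dimension, the size of the ambiguity can be found up to a constant. The same argument covers a wider class of norms.

**Proposition 4.2.** *Suppose that $h$ is $C^\infty$ away from the origin and not local, and that its Fourier transform has no zero in $\mathbb R^d\setminus\{0\}$. If $f_\mu=f_\nu$ on $B_R$, then $\mu-\nu$ has a smooth density $w$ on $B_R$. The supremum of $|w(0)|$ over all such pairs equals $c(h)R^{-d}$, where $0<c(h)<\infty$.*

## 5. Conclusion

For a symmetric homogeneous convex loss, a distribution can be recovered locally from its K-transform only through a linear differential equation with constant coefficients. When there is no such equation, the K-transform on a ball cannot distinguish an empty ball from one of positive density throughout. For $q=1$ this is the situation for every norm in even dimension. The criterion $1\in\mathcal I(L)$ applies to all the losses considered, and Theorem 3.5 makes it explicit for smooth losses and powers of $\ell_p$ norms. We have not given a geometric list of all nonsmooth local losses.

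## Appendix A. Proof of Lemma 2.1

Put $k(z)=|z|^{m-1}$ and $w(t)=(1-t^2)^\beta$, and define
$$J(b)=\int_{-1}^1k(t-b)\,w(t)\,dt .$$
Since $m\ge3$, both $k$ and $J$ are $C^2$. Integration by parts gives
$$\int_{-1}^1k''(t-b)(1-t^2)w(t)\,dt=2(\beta+1)\int_{-1}^1k'(t-b)\,t\,w(t)\,dt .$$
Substitute $t=z+b$ in the polynomial factors, and use $zk'=(m-1)k$ and $zk''=(m-2)k'$. This yields
$$(1-b^2)J''+2(m+\beta-1)bJ'-2j(m-1)J=0 .$$
A series $\sum c_nb^n$ solves this equation precisely when
$$(n+1)(n+2)c_{n+2}=(n-2j)(n-m+1)c_n .$$
The equation is regular on $(-1,1)$ and $J$ is even. Hence $J(b)=\sum_{i=0}^jc_{2i}b^{2i}$ for $|b|<1$.

Since $L$ is even and homogeneous, polar coordinates centered at $s$ express the integral in the lemma as
$$\frac12\int_SL(\omega)\int_{\mathbb R}|z|^{m-1}(\lambda-|s+z\omega|^2)_+^\beta\,dz\,d\omega .$$
Let $b=s\cdot\omega$ and $A=(\lambda-|s|^2+b^2)^{1/2}$, so that $A>|b|$. With $t=z+b$, the inner integral is
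$$\int_{-A}^A|t-b|^{m-1}(A^2-t^2)^\beta dt=A^{2j}J(b/A)=\sum_{i=0}^jc_{2i}\,b^{2i}(\lambda-|s|^2+b^2)^{j-i}.$$
For each $\omega$ this is a polynomial of the required form in $(\lambda,s)$. Integrating over $\omega$ proves the lemma. ∎

## Appendix B. Proof of Lemma 3.1

Split $P$ and $Q$ in (2) into forms $P_n$ and $Q_k$. The distribution $P_n(\partial)L$ is homogeneous of degree $q-n$ and has parity $(-1)^n$. The distribution $Q_k(\partial)\delta$ is homogeneous of degree $-d-k$ and has parity $(-1)^k$.

Nonzero homogeneous distributions of different degrees are linearly independent. So if $Q_k\ne0$, then $k+m$ is an integer and $P_{k+m}(\partial)L=Q_k(\partial)\delta$. Thus $Q_k\in\mathcal I(L)$, and a comparison of parities shows that $m$ is even.

If $(P,Q)$ and $(P',Q')$ both satisfy (2), computing $P(\partial)P'(\partial)L$ in two ways gives
$$P'Q=PQ' . \tag{7}$$
This proves that $P$ is unique when $Q\neq0$.

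Finally, let $\varphi$ be a test function. As $P$ has no constant term, $\int P(-\partial)\varphi=0$. The bound $|L(s-x)-L(x)|\le C|s|(|s|+|x|)^{q-1}$ justifies Fubini's theorem, and so
$$\int f_\mu\,P(-\partial)\varphi=\iint L(s-x)\,P(-\partial)\varphi(s)\,ds\,\mu(dx)=\int Q(-\partial)\varphi\,d\mu .$$
This is (3). ∎

## Appendix C. Proof of Theorem 3.2

Write $\mathcal N=\mathcal N(R,R')$. If $\sigma\in\mathcal N$ and (2) holds, then $Q(\partial)\sigma=P(\partial)(L*\sigma)=0$ on $B_R$. So the closure is contained in (4). For the reverse inclusion there are two cases.

### Case 1: $m$ is not an even integer

Choose an integer $j>m/2$ and put $\beta=j-m/2$, which is not an integer. For $\chi\in C_c^\infty\big((R^2,R'^2)\big)$, let
$$\psi_\chi(x)=\int\chi^{(j+1)}(\lambda)(\lambda-|x|^2)_+^\beta\,d\lambda=\int_0^\infty\chi^{(j+1)}(t+|x|^2)\,t^\beta dt .$$
The second expression shows that $\psi_\chi\in C_c^\infty(B_{R'})$. The function $\chi^{(j+1)}$ is orthogonal to all polynomials of degree at most $j$, so Lemma 2.1 gives $L*\psi_\chi=0$ on $B_R$. Hence $\partial^\alpha\psi_\chi\in\mathcal N$ for every $\alpha\ne0$.

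For $x\in B_R$, integration by parts gives
$$\psi_\chi(x)=c\int\chi(\lambda)(\lambda-|x|^2)^{-1-m/2}d\lambda,\qquad c=(-1)^{j+1}\beta(\beta-1)\cdots(\beta-j)\ne0 .$$
Let $T$ be a distribution with compact support in $B_R$ that annihilates every $\psi_\chi$. For $R^2<\lambda<R'^2$, the binomial series gives
$$0=\big\langle T,(1-|x|^2/\lambda)^{-1-m/2}\big\rangle=\sum_{i\ge0}a_i\lambda^{-i}\langle T,|x|^{2i}\rangle,$$
where all $a_i$ are positive. Therefore $\langle T,|x|^{2i}\rangle=0$ for all $i$. By the Hahn–Banach theorem, each $|x|^{2i}$ is a limit in $C^\infty(B_R)$ of functions $\psi_\chi$. Its derivatives of positive order are then limits of elements of $\mathcal N$.

For a harmonic form $H$ of degree $n$, Hobson's identity states that
$$H(\partial)\big[\Psi(|x|^2)\big]=2^nH(x)\Psi^{(n)}(|x|^2).$$
So $H(\partial)\Delta|x|^{2(n+i+1)}$ is a positive multiple of $H(x)|x|^{2i}$. These products span all polynomials, and polynomials are dense in $C^\infty(B_R)$. This settles Case 1.

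### Case 2: $m$ is an even integer

*Step 1: test functions with polynomial potentials.* Let $W$ be the space of functions $\psi(x)=\Psi(|x|^2)$, where $\Psi$ is smooth, has compact support in $[0,R'^2)$, and is a polynomial on $[0,R^2]$. If $\beta$ is a positive integer at least as large as the degree of that polynomial, Taylor's formula gives
$$\Psi(t)=\frac{(-1)^{\beta+1}}{\beta!}\int_{R^2}^{R'^2}\Psi^{(\beta+1)}(\lambda)(\lambda-t)_+^\beta\,d\lambda,\qquad t\ge0 .$$
By Lemma 2.1, $L*\psi$ is a polynomial on $B_R$.

Let $V$ be the span of the functions $\partial^\alpha\psi$ with $\psi\in W$ and $\alpha\ne0$. Every element of $V$ has integral zero, and
$$M=\big\{\big(\sigma|_{B_R},(L*\sigma)|_{B_R}\big):\sigma\in V\big\}$$
is a linear space of pairs of polynomials.

*Step 2: separation of degrees.* The Euler operator $E=x\cdot\nabla$ preserves $W$. It also preserves $V$, since $E\partial^\alpha=\partial^\alpha(E-|\alpha|)$. Differentiating the identity
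$$L*[\sigma(t\,\cdot)]=t^{-m}(L*\sigma)(t\,\cdot)$$
at $t=1$ gives $L*E\sigma=(E-m)(L*\sigma)$. So $M$ is invariant under the diagonalizable operator $(v,w)\mapsto(Ev,(E-m)w)$. It follows that, for $k\geq0$, the component in $\mathcal P_k\times\mathcal P_{k+m}$ of any element of $M$ belongs to
$$M_k=M\cap(\mathcal P_k\times\mathcal P_{k+m}).$$

*Step 3: duality.* Let $u\in\mathcal P_k$ belong to (4). We claim that $(u,0)\in M_k$, which says that $u$ is the restriction of an element of $\mathcal N$.

Suppose not. Every linear functional on $\mathcal P_k\times\mathcal P_{k+m}$ has the form $(v,w)\mapsto P(\partial)w-Q(\partial)v$, with $P\in\mathcal P_{k+m}$ and $Q\in\mathcal P_k$. Choose one that vanishes on $M_k$ and has $Q(\partial)u\ne0$. Put
$$T=P(\partial)L-Q(\partial)\delta .$$
This is a tempered distribution, homogeneous of degree $-d-k$. By Step 2, $(T*\sigma)(0)=0$ for all $\sigma\in V$. As the elements of $W$ are even, this means that
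$$\langle\partial^\alpha T,\psi\rangle=0\qquad(\alpha\ne0,\ \psi\in W). \tag{8}$$
We shall show that $T=0$. Then $Q\in\mathcal I(L)$, which contradicts $Q(\partial)u\ne0$.

*Step 4: $T$ vanishes.* By homogeneity, (8) also holds for every dilate of an element of $W$. Now let $\psi$ be any radial test function that is a polynomial near the origin. After subtracting a suitable dilate of an element of $W$, we may assume that $\psi$ vanishes near the origin. A radial partition of unity then splits $\psi$ into finitely many pieces, each supported in an annulus $\{cR<|x|<cR'\}$. Each piece is a dilate of an element of $W$. So (8) holds for $\psi$.

Next we pass to the Gaussian $g(x)=e^{-|x|^2}$. Fix $\alpha\neq0$, let $n$ be the order of the distribution $\partial^\alpha T$, and let $g_n$ be the Taylor polynomial of $g$ of degree $n$ at the origin. Take a radial test function $\eta$ equal to $1$ near the origin. Then (8) holds for
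$$\psi_\varepsilon(x)=\eta(\varepsilon x)g(x)-\eta(x/\varepsilon)\big(g(x)-g_n(x)\big).$$
As $\varepsilon\to0$, the first term tends to $g$ in the Schwartz space. The second tends to zero in $C^n$, with shrinking support. Hence
$$\partial^\alpha(T*g)(0)=\langle\partial^\alpha T,g\rangle=0\qquad\text{for all }\alpha\ne0 .$$
The function $T*g$ is real analytic, so it is constant. Since $\widehat g$ has no zeros, $\nabla T=0$. A constant that is homogeneous of negative degree is zero, so $T=0$. This proves the claim of Step 3.

*Step 5: conclusion.* Since $\mathcal I(L)$ is homogeneous, the homogeneous components of a polynomial in (4) also lie in (4). The last assertion of the theorem follows.

For the closure we use the Malgrange–Ehrenpreis approximation theorem [12, Section 7.6]. It states that, on an open convex set, linear combinations of exponential-polynomial solutions of a finite system $Q_i(\partial)u=0$ are dense in the space of smooth solutions. Apply it to a finite set of forms generating $\mathcal I(L)$, and take real parts. The approximating solutions are entire, and their Taylor polynomials are again solutions because the $Q_i$ are forms. So polynomials are dense in (4). ∎

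## Appendix D. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* If $1\in\mathcal I(L)$, Lemma 3.1 gives (A) and shows that $m$ is even. Conversely, (A) applied to $\mu=\delta$ gives $P(\partial)L=\delta$. If two K-transforms agree on an open set, the gradients of the K-functions agree almost everywhere on it. Under (A) the measures then agree on that set, so (A) excludes (B).

Now suppose that $1\notin\mathcal I(L)$. As the ideal is homogeneous, none of its elements has a constant term, so $u=1$ belongs to (4). By Theorem 3.2 there is $\sigma\in\mathcal N(3R,4R)$ with $\sigma\ge1/2$ on $B_{2R}$. Choose a nonzero test function $\chi\ge0$ that vanishes on $B_R$ and satisfies $\chi\ge|\sigma|$ outside $B_{2R}$. The probability densities
$$\frac{\chi}{\int\chi}\qquad\text{and}\qquad\frac{\chi+\sigma}{\int\chi}$$
have the properties listed in (B). ∎

*Proof of Corollary 3.4.* By Theorem 3.2, the linear map $\sigma\mapsto(\partial^\alpha\sigma(s))_{|\alpha|\le n}$ on $\mathcal N(R,2R)$ has dense range. Its target is finite dimensional, so it is onto. Choose $\sigma_1,\dots,\sigma_l$ whose images form a basis. For all sufficiently small $t_1,\dots,t_l$, the function $\rho+\sum t_i\sigma_i$ is a smooth positive density with the same K-function as $\rho$ on $B_R$. ∎

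## Appendix E. Proof of Theorem 3.5

By Theorem 3.3, $L$ is local exactly when $P(\partial)L=\delta$ for a form $P$, and then $\deg P=m$ is even. This property is preserved by linear changes of coordinates. We prove (ii) last, since it uses the other two parts.

### Part (i)

We use the classical plane wave formula for fundamental solutions [9, Chapter I, Section 6]. Let $F$ be a form of degree $d+q$ that is positive on $S$, and put
$$E_F(x)=\int_S\frac{|x\cdot\theta|^q}{F(\theta)}d\theta\quad(d\text{ odd}),\qquad E_F(x)=\int_S\frac{(x\cdot\theta)^q\log|x\cdot\theta|}{F(\theta)}d\theta\quad(d\text{ even}).$$
Then $F(\partial)E_F=\kappa\delta$ with $\kappa\ne0$. For odd $d$, $\kappa$ is the constant in (6).

Suppose that $L$ is smooth away from the origin and local. Then $\widehat L$ is smooth away from the origin [11, Theorem 7.1.18], and $P(i\xi)\widehat L(\xi)=1$. So $P$ has no zero on $S$, and $P=\pm F$ with $F$ positive on $S$. For a suitable $c\ne0$, the tempered distribution $w=L-cE_F$ satisfies $F(\partial)w=0$. Its Fourier transform is supported at the origin, so $w$ is a polynomial.

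If $d$ is even, then $q$ is even. For $x\ne0$ and $t>0$, the homogeneity of $L$ gives
$$c\,t^q\log t\int_S\frac{(x\cdot\theta)^q}{F(\theta)}d\theta=t^qw(x)-w(tx).$$
The integral is positive and the right side is a polynomial in $t$, which is impossible.

So $d$ and $q$ are odd. Then $w$ is an even polynomial that is homogeneous of odd degree, so $w=0$. Hence $c>0$, and rescaling $F$ gives (5).

Conversely, Minkowski's inequality shows that (5) is the $q$th power of a norm. It satisfies $F(\partial)L=\kappa\delta$, so it is local, and it is smooth away from the origin by elliptic regularity. Lemma 3.1 gives (6) and the uniqueness of $F$.

### Part (iii)

Differentiating $r$ in the direction $(1,\dots,1)$ gives
$$(\partial_1+\dots+\partial_d)\,r=\mathbf 1_{(0,\infty)^d}-\mathbf 1_{(-\infty,0)^d}.$$
Therefore $Dr=(1-(-1)^d)\delta$, which proves the last assertion.

Now let $h$ be polyhedral, with $P(\partial)h=\delta$. Divide $\mathbb R^d$ into finitely many simplicial cones $C$ on which $h$ is linear. If $C$ has generators $u_1,\dots,u_d$, put $\Pi_C(\xi)=\prod_i(u_i\cdot\xi)$. Then $\Pi_C(\partial)\mathbf 1_C$ is a multiple of $\delta$.

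Each $\partial_jh$ is a linear combination of the functions $\mathbf 1_C$. With $\Pi=\prod_C\Pi_C$, it follows that a pair of the form $\big(\xi_j\Pi,\ \sum_Cc_{C,j}\Pi/\Pi_C\big)$ satisfies (2). By (7),
$$\frac{\xi_j}{P(\xi)}=\sum_C\frac{c_{C,j}}{\Pi_C(\xi)},\qquad j=1,\dots,d. \tag{9}$$
In particular $P$ divides $\xi_1\Pi$, so $P$ is a product of $d+1$ real linear forms.

Suppose that $d$ of these forms vanish at some $\xi^0\ne0$, and choose $j$ with $\xi_j^0\ne0$. Along a generic line through $\xi^0$, the left side of (9) has a pole of order at least $d$ at $\xi^0$. The factors of each $\Pi_C$ are linearly independent, so at most $d-1$ of them vanish at $\xi^0$. The right side thus has a pole of order at most $d-1$, a contradiction.

Hence any $d$ of the factors of $P$ are independent. The last factor is therefore a combination of the first $d$ with all coefficients nonzero. Rescaling the first $d$ and using them as coordinates turns $P(\partial)$ into a multiple of $D$.

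### Part (ii), $p$ an even integer

The norm is smooth, so by (i) locality requires $d,q$ odd and the representation (5). For $p=2$, this representation holds with $F$ a multiple of $|\xi|^{d+q}$.

In general, (5) implies that $L-c|x|^q$ is convex for some $c>0$, because $1/F$ is bounded below on $S$ by a positive constant. So $\partial_1^2L>0$ at the point $(0,1,0,\dots,0)$. For $p\ge4$ this derivative is zero, and $L$ is not local.

### Part (ii), $p$ finite and not an even integer

For $n\ge2$ and real $\lambda$, put $u_{n,\lambda}=(|x_1|^p+\dots+|x_n|^p)^\lambda$.

*Claim.* If a nonzero form $P$ satisfies $P(\partial)u_{n,\lambda}=0$ on $\mathbb R^n\setminus\{0\}$, then $\lambda$ is a nonnegative integer. If moreover $\lambda\ge n$, then $p$ is an integer.

First let $n=2$. Write $P=\xi_2^lP_1$ with $P_1(1,0)\ne0$, and consider $w=\partial_2^lu_{2,\lambda}$ on the half-plane $x_2>0$. All derivatives of $w$ with respect to $x_2$ are continuous, so its wave front set contains only the directions $(\pm1,0)$. Since $P_1(\partial)w=0$, the wave front set also lies in the zero set of $P_1$ [11, Theorem 8.3.1]. It is therefore empty, and $w$ is smooth.

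For $|x_1|<1$ we have
$$w(x_1,1)=\sum_{k\ge0}\binom\lambda k\,\big[p(\lambda-k)\big]_l\,|x_1|^{pk},\qquad[a]_l=a(a-1)\cdots(a-l+1).$$
Smoothness at $x_1=0$ forces the $k$th coefficient to vanish whenever $pk$ is not an even integer. Of any two consecutive values of $k$, at least one has this property.

If $\lambda$ is not a nonnegative integer, all coefficients with $k>\lambda$ are nonzero, a contradiction. If $\lambda\ge2$ and $p$ is not an integer, the coefficients with $k=1$ and $k=2$ must both vanish. Then $p(\lambda-1)$ and $p(\lambda-2)$ are integers, and so is their difference $p$, again a contradiction. This proves the claim for $n=2$.

Now let $n\ge3$. We may assume that $\lambda\ne0$. Write $x=(x_1,x')$. After multiplying $P$ by $\xi_1$, we have $P=\sum_{i=1}^l\xi_1^iP_i(\xi')$ with $P_l\ne0$. On the set $x'\ne0$, the function
$$v_\varepsilon=\varepsilon^{-p}\big[u_{n,\lambda}(\varepsilon x_1,x')-u_{n,\lambda}(0,x')\big]$$
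is annihilated by $\sum_i\varepsilon^{l-i}\partial_1^iP_i(\partial')$. As $\varepsilon\to0$, it converges locally uniformly to $\lambda|x_1|^pu_{n-1,\lambda-1}(x')$. Hence
$$\big(\partial_1^l|x_1|^p\big)\otimes P_l(\partial')u_{n-1,\lambda-1}=0\qquad\text{for }x'\neq0 .$$
The first factor is nonzero, because $|x_1|^p$ is not a polynomial. So the second factor vanishes, and the claim follows by induction.

Suppose now that $L=u_{d,q/p}$ is local. By the claim, $k=q/p$ is an integer, so
$$L=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\prod_i|x_i|^{p\alpha_i}.$$
If $k<d$, each term omits a variable, so $\partial_1\cdots\partial_dL=0$. This contradicts (7) for the pairs $(P,1)$ and $(\xi_1\cdots\xi_d,0)$. Hence $k\ge d$, and the claim shows that $p$ is an odd integer.

The $(q+1)$st derivative of $|t|^{p\alpha_i}$ is zero if $\alpha_i$ is even, and is $2(p\alpha_i)!\,\delta^{(q-p\alpha_i)}$ if $\alpha_i$ is odd. Therefore
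$$(\partial_1\cdots\partial_d)^{q+1}L=Z(\partial)\delta,$$
where $Z$ has one monomial for each $\alpha$ with $|\alpha|=k$ and all entries odd. By (7), $PZ=(\xi_1\cdots\xi_d)^{q+1}$, so $Z$ is a single nonzero monomial. For $k>d$, the number of such $\alpha$ is either zero or at least $d$. Thus $k=d$.

Conversely, if $p$ is odd and $q=pd$, then
$$(\partial_1\cdots\partial_d)^{p+1}L=d!\,(2\,p!)^d\,\delta,$$
since every term other than $\alpha=(1,\dots,1)$ omits a variable.

### Part (ii), $p=\infty$

Suppose that $L$ is local, so that $q$ is an integer. From $L=\int_0^\infty qt^{q-1}(1-\mathbf 1_{[-t,t]^d})\,dt$ we obtain
$$\partial_1\cdots\partial_dL=\sum_{e\in\{-1,1\}^d}\pm\int_0^\infty qt^{q-1}\delta_{te}\,dt .$$
Fix $e$, and use the coordinates $x=te+y$ with $y\perp e$. Near the open ray through $e$, this distribution is a nonzero multiple of $t^{q-1}\otimes\delta(y)$, and $P(\partial)$ annihilates it there.

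Write $P(\partial)=\sum_\alpha P_\alpha(\partial_t)\partial_y^\alpha$. Then $P_\alpha(\partial_t)t^{q-1}=0$ for every $\alpha$, so each $P_\alpha(\partial_t)$ is divisible by $\partial_t^q$. Hence $(e\cdot\xi)^q$ divides $P$. There are $2^{d-1}$ pairwise nonproportional forms $e\cdot\xi$, so
$$q\,2^{d-1}\le d+q .$$
As $d+q$ is even, this leaves only $(d,q)=(2,2)$ and $(3,1)$.

For $(d,q)=(2,2)$, the identity $2\|x\|_\infty=|x_1+x_2|+|x_1-x_2|$ reduces the question to the local loss $\|x\|_1^2$.

For $(d,q)=(3,1)$, put $z_0=0$ and $z=(x_2+x_3,\ x_1+x_3,\ x_1+x_2)$. The six numbers $|z_i-z_j|$, $0\le i<j\le3$, are the numbers $|x_i\pm x_j|$, $1\le i<j\le3$. Let $a\ge b$ be the two largest of the $|x_i|$. The six numbers have sum $2(2a+b)$ and maximum $r(z)=a+b$. Therefore
$$\|x\|_\infty=\frac12\sum_{0\le i<j\le3}|z_i-z_j|-r(z).$$
In the coordinates $z$, the operator $D$ annihilates each term of the sum and sends $r$ to $2\delta$. So the maximum norm on $\mathbb R^3$ is local. ∎

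## Appendix F. Proof of Theorem 4.1

By dominated convergence, $f_\mu(s)/h(s)\to1$ as $|s|\to\infty$. So quantiles of every order with $h^*(v)<1$ exist. If $s\in C_\mu(\tau)$, the subgradient inequality at $s$ and $f_\mu(0)=0$ give $f_\mu(s)\le\tau h(s)$. Hence the closed set $C_\mu(\tau)$ is compact.

(a) Define the convex function
$$U_\mu(s)=\min_y\{f_\mu(y)+\tau h(s-y)\}-\min f_\mu .$$
Its minimum is zero, and $U_\mu-\tau h$ is bounded. If $y$ attains the minimum in the definition, the subdifferential rule for infimal convolutions gives
$$\partial U_\mu(s)=\partial f_\mu(y)\cap\tau\,\partial h(s-y).$$
If $O_\mu(s)\le\tau$, we may take $y=s$. If $O_\mu(s)>\tau$, then $y\ne s$, since otherwise the intersection would be empty. In that case every element of $\partial U_\mu(s)$ has dual norm $\tau$. Thus the least dual norm of a subgradient of $U_\mu$ at $s$ is
$$\ell(s)=\min(O_\mu(s),\tau).$$
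By hypothesis, $U_\nu$ has the same function $\ell$.

For $\varepsilon>0$, the function $(1+\varepsilon)U_\nu-U_\mu$ is continuous and tends to infinity at infinity. Let $s$ be a minimizer. Then $\partial U_\mu(s)\subset(1+\varepsilon)\partial U_\nu(s)$, so $\ell(s)\ge(1+\varepsilon)\ell(s)$. Hence $\ell(s)=0$, and $U_\mu(s)=U_\nu(s)=0$. It follows that $U_\mu\le(1+\varepsilon)U_\nu$ everywhere.

Letting $\varepsilon\to0$ and exchanging the measures gives $U_\mu=U_\nu$. So $f_\mu-f_\nu$ is constant on $C_\mu(\tau)$, and (A) gives $\mu=\nu$ on its interior.

(b) Let $\rho$ be the density of $\mu$, and choose $R$ with $C_\mu(\tau)\subset B_R$. As in Appendix D, there is $\sigma\in\mathcal N(R,2R)$ that is positive on $C_\mu(\tau)$. For small $\varepsilon>0$, the function $\rho+\varepsilon\sigma$ is the density of a probability measure $\nu$, and $f_\nu=f_\mu$ on $B_R$.

Fix $v$ with $h^*(v)\le\tau$. The quantiles of $\nu$ of order $v$ form a convex set. Its intersection with the open ball $B_R$ is the nonempty compact set of quantiles of $\mu$ of order $v$. By connectedness, it has no other points. So the two measures have the same quantiles of these orders.

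Finally, $\nabla f_\mu$ is continuous, because $\nabla h$ is bounded and $\rho$ is integrable. Hence $C_\mu(\tau)$ contains a neighborhood of each minimizer of $f_\mu$ and has positive volume. Therefore $\nu(C_\mu(\tau))>\mu(C_\mu(\tau))$. ∎

## Appendix G. Proof of Proposition 4.2

The function $\xi_j/(i|\xi|^2\widehat h(\xi))$ is homogeneous of degree $d$ and smooth away from the origin. Its inverse Fourier transform $K_j$ is homogeneous of degree $-2d$ and smooth away from the origin [11, Theorems 7.1.16 and 7.1.18].

Let $\varphi\in C_c^\infty(B_R)$. The functions $\Phi_j=K_j*\varphi$ are smooth and $O(|x|^{-2d})$ at infinity, so they are integrable. The bounded function $\sum_j\partial_jh*\Phi_j-\varphi$ has Fourier transform supported at the origin, so it is constant.

Put $G_j=\partial_j(f_\mu-f_\nu)$. This function vanishes on $B_R$ and satisfies $|G_j|\le2\|\partial_jh\|_\infty$. Since $\mu-\nu$ has total mass zero and $\partial_jh$ is odd, Fubini's theorem gives
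$$\int\varphi\,d(\mu-\nu)=-\sum_j\int_{|y|\ge R}\Phi_j(y)G_j(y)\,dy=\int\varphi(x)w(x)\,dx,$$
where
$$w(x)=-\sum_j\int_{|y|\ge R}K_j(y-x)G_j(y)\,dy .$$
This function is smooth on $B_R$, and
$$|w(0)|\le C\int_{|y|\ge R}|y|^{-2d}dy=C'R^{-d},$$
with constants depending only on $h$.

Dilating both measures by a factor $t$ replaces $R$ by $tR$ and $w(0)$ by $t^{-d}w(0)$. So the supremum equals $c(h)R^{-d}$ for some finite $c(h)$. Alternative (B) of Theorem 3.3 shows that $c(h)>0$. ∎
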